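\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{A Lattice \Sidak{} Inequality and Worst-Case Overfitting in Bayesian Model Selection for Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes factors of overfitted regression models depend on one another through the design matrix. We find the worst case of this dependence in two settings, with no condition on the extraneous columns.

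First, we strengthen \Sidak's inequality. If $Y\sim N_d(0,\Sigma)$, then with probability at least $(2\Phi(c)-1)^d$ the bound $2v'Y\le v'(\Sigma+I)v$ holds at every point $v$ of the lattice $c\Z^d$. For a correlation matrix $\Sigma$, \Sidak's inequality covers only the $2d$ shortest lattice vectors. As a consequence, with known variance and independent priors having finitely supported symmetric slabs, the chance that the posterior mode overfits obeys a \Sidak{} bound for every design and sample size. For two-point slabs an orthogonal design attains the bound.

Second, we study the modified Zellner--Siow prior with a Poisson($\lambda$) model prior and unknown variance. Let there be $s$ true columns, $q\to\infty$ extraneous columns and $\nu=n-s$ residual degrees of freedom, with $s+\log^2q=O(\nu)$. For every design, the expected posterior probability of the true model, given its $R^2$, is at least $\exp\{-(1+o(1))\mu-o(1)\}$, where $\mu=2\lambda\{(1-R^2)s\log q/(\pi\nu)\}^{1/2}$. Orthogonal designs attain this exponent.

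Throughout, the posterior is restricted to models that contain the true one.
\end{abstract}

\section{Introduction}
Consider a response $y\in\R^n$ and a fixed design $X\in\R^{n\times p}$, whose first column is the intercept, related by
\begin{equation}\label{eq:model}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n).
\end{equation}
The true model $M_T$ uses a set $T$ of columns, and $\beta_j=0$ for the remaining $q$ columns, which we call extraneous. A model $M_A$ is overfitted if $A\supsetneq T$. There are $2^q-1$ such models and they all fit the same noise, so their Bayes factors are dependent. We ask which design makes them most dangerous, and how dangerous they then are.

A common Bayesian approach combines a mixture of $g$-priors on the coefficients \cite{ZS,Liang,MG} with a model prior that corrects for multiplicity \cite{SB}. The right strength of that correction is still debated \cite{BGP,WT}. The Poisson prior on model size is a mild choice that arises from a self-similarity principle \cite{WTF}. Many high-dimensional consistency theorems use stronger penalties, which leave room for union bounds over models \cite{NH,CSV,YWJ}. Sums of bounds for individual models also underlie general results on posterior concentration and information criteria \cite{Rossell,KKC}. Such sums ignore the dependence, and so do not identify the worst case.

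Yang and Womack \cite{YW} studied a regime with no room to spare. They paired a modified Zellner--Siow prior with the Poisson prior and let $|T|$ grow like $n/\log n$. They observed that the overfitted models then contribute averages of Bayes factors that asymptotically have no mean. They derived a stable limit by treating these Bayes factors as independent, and left the dependent case open. Their consistency theorem relies instead on a strong condition on projections of the noise.

The classical tool for arbitrary Gaussian dependence is the inequality of \Sidak{} \cite{Sidak} and Khatri \cite{Khatri}, extended to symmetric convex sets by Royen \cite{Royen}. It shows that independence is the worst case for $q$ separate two-sided tests. Model selection raises a new difficulty: correlated columns can fit noise jointly when none of them fits it alone. Applying these inequalities to model selection therefore costs one factor per model. It is also not evident that orthogonality should be the worst case. For post-selection inference it is the best case \cite{Berk}.

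Our main theorem strengthens \Sidak's inequality by adding infinitely many joint constraints at no cost in probability. For a known variance and a discrete symmetric slab, it shows that searching all overfitted models costs no more than making one independent test for each column and slab magnitude. Our second theorem concerns the posterior of Yang and Womack. Under the growth conditions of Assumption~\ref{as:growth}, it gives the sharp worst-case exponent, over all designs, of the posterior odds of the overfitted models. In particular, no design produces the limits predicted by independent Bayes factors for models with two or more false discoveries.

The proof of the inequality combines Anderson's theorem \cite{Anderson} with the central symmetry of the facets of a lattice Voronoi cell, which goes back to Minkowski \cite{Minkowski}. The link between posterior modes and Voronoi cells is familiar in coding \cite{LB}, and the Gaussian mass of a moving Voronoi cell is differentiated in \cite{RS}. The one-dimensional case is Royall's bound on the probability of misleading evidence \cite{Royall}. The second theorem uses a ridge version of the rescaling of Barthe \cite{Barthe} and Forster \cite{Forster}.

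Section 2 gives the priors and the results. Section 3 compares them with the stable law for independent Bayes factors. Section 4 concludes, and Section 5 contains the proofs.

\subsection{Notation}
Every index set includes the intercept. We assume that $X_T$ has full column rank, and put $s=|T|$, $q=p-s$ and $\nu=n-s$. Let $H_A$ be the projection onto the span of $X_A$, and $R_A^2$ the coefficient of determination of $M_A$. We number the extraneous columns $1,\dots,q$ and set
\[
\tilde x_j=(I-H_T)x_j,\qquad \tilde X=(\tilde x_1,\dots,\tilde x_q),\qquad \tilde y=(I-H_T)y=(I-H_T)\epsilon .
\]
We regard these as vectors in $\R^\nu$. A design is called \emph{orthogonal} if the $\tilde x_j$ are nonzero and mutually orthogonal. We write $|\cdot|$ for both Euclidean norm and cardinality, $\Phi$ for the standard normal distribution function, and $\preceq$ for the positive semidefinite order.

\section{Main results}
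\subsection{Coefficient priors \& the Bayes factor}
\paragraph{Discrete slabs.}
Let $\sigma$ be known and give $\beta_T$ a flat prior. A priori, the vector of extraneous coefficients is $\gamma+\xi$, where
\[
\gamma_j\in\{0,\pm b_{j1},\dots,\pm b_{jr_j}\},\qquad 0<b_{j1}<\dots<b_{jr_j},
\]
and $\xi\sim N(0,\Psi)$ is independent of $\gamma$. The choice $\Psi=0$ gives a point-mass spike and a finitely supported slab. A diagonal $\Psi$ gives a Gaussian spike and a slab that is a Gaussian location mixture. With $\Omega=\sigma^2I+\tilde X\Psi\tilde X'$, the Bayes factor of $\gamma$ against the true value $0$ is
\begin{equation}\label{eq:bfdisc}
BF_{\gamma:0}=\exp\Big\{\tilde y'\Omega^{-1}\tilde X\gamma-\tfrac12\gamma'\tilde X'\Omega^{-1}\tilde X\gamma\Big\}.
\end{equation}
We say that \emph{the mode overfits} if some $\gamma\ne0$ has larger posterior probability than $\gamma=0$.

\paragraph{The modified Zellner--Siow prior.}
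Now let $\sigma$ be unknown. The mixture of $g$-priors used in \cite{YW}, following \cite{MG}, gives
\begin{equation}\label{eq:bfzs}
BF_{A:T}=\frac{(1-R_T^2)^{(n-|T|-1)/2}}{(1-R_A^2)^{(n-|A|-1)/2}}\,
\frac{\Gamma(\frac{|A|}2)\,\Gamma(\frac{n-|A|}2)}{\Gamma(\frac{|T|}2)\,\Gamma(\frac{n-|T|}2)} .
\end{equation}
For this prior we admit a model only if $X_A$ has full column rank and $|A|\le n-2$.

\subsection{Model prior}
The Poisson prior with rate $\lambda$ makes the probability of size $k$ proportional to $\lambda^k/k!$ and divides it equally among the models of that size. Hence
\begin{equation}\label{eq:poisson}
\frac{\pi(M_A)}{\pi(M_T)}=\lambda^k\,\frac{(q-k)!}{q!}\qquad\text{for }A\supseteq T,\ |A|=s+k .
\end{equation}
Under \eqref{eq:bfzs} and \eqref{eq:poisson}, let $W_k$ be the sum of the posterior odds against $M_T$ of all admitted models $A\supseteq T$ with $k$ extraneous columns. Put $W=1+\sum_{k\ge1}W_k$, so that
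\[
\Pr(M_T\mid y,\ A\supseteq T)=1/W .
\]

For discrete slabs we allow any prior on $\gamma$ for which there are numbers $w_{jl}\in(0,1)$ with
\begin{equation}\label{eq:odds}
\frac{\pi(\gamma)}{\pi(0)}\le\prod_{(j,l):\,|\gamma_j|=b_{jl}}w_{jl}\qquad\text{for all }\gamma .
\end{equation}
We put $c_{jl}=\sqrt{2\log(1/w_{jl})}$. Equality holds in \eqref{eq:odds} for independent symmetric coordinates with $w_{jl}=\pi(\gamma_j=b_{jl})/\pi(\gamma_j=0)$.

\subsection{Assumptions}
The extraneous columns are arbitrary. They may be collinear, and $q$ may exceed $n$. Theorems~\ref{th:lattice} and~\ref{th:mode} are finite-sample statements. The following assumption is used only for the Zellner--Siow posterior.

\begin{assumption}[Conditions on the growth rates]\label{as:growth}
The rate $\lambda>0$ is fixed. As $n\to\infty$, we have $q\to\infty$, $s=O(\nu)$ and $\log^2q=O(\nu)$.
\end{assumption}

\begin{remark}
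The true model may use any fixed fraction, less than one, of the $n$ degrees of freedom, and $q$ may be as large as $e^{\sqrt n}$. No signal condition appears because we do not consider models that omit a true column.
\end{remark}

\subsection{Results}
Let $\Lambda$ be a lattice of full rank in $\R^d$. For a positive semidefinite $d\times d$ matrix $S$, define
\[
K(S)=\{z\in\R^d:\ 2z'Sv\le|Sv|^2+|v|^2\ \text{ for all }v\in\Lambda\}.
\]

\begin{theorem}[Lattice \Sidak{} inequality]\label{th:lattice}
If $Z$ has a spherically symmetric distribution on $\R^d$, then
\[
\Pr\{Z\in K(S)\}\ge\Pr\{Z\in K(I)\}
\]
for every positive semidefinite $S$. For standard normal $Z$, equality holds only when $S=I$.

In particular, for $Y\sim N_d(0,\Sigma)$ with any $\Sigma$, and any $c_1,\dots,c_d>0$,
\begin{equation}\label{eq:sidak}
\Pr\Big\{2v'Y\le v'(\Sigma+I)v\ \text{ for all }v\in c_1\Z\times\dots\times c_d\Z\Big\}\ \ge\ \prod_{j=1}^d\{2\Phi(c_j)-1\}.
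\end{equation}
\end{theorem}
\begin{proof}See Section 5.\end{proof}

When $\Sigma$ is a correlation matrix, the $2d$ vectors $v$ with a single nonzero entry $\pm c_j$ give the constraints $|Y_j|\le c_j$. Keeping only these recovers \Sidak's inequality. The other lattice points cut further pieces from \Sidak's box.

\begin{corollary}\label{co:free}
Let $c>0$.
\begin{itemize}
\item[(i)] Let $Y\sim N_d(\theta,\Sigma)$. With probability at least $\{2\Phi(c)-1\}^d$, the intervals
\[
a'Y\pm\tfrac c2\,(a'\Sigma a+|a|^2)
\]
cover $a'\theta$ simultaneously for all $a\in\Z^d$.
\item[(ii)] In \eqref{eq:model}, suppose $|\tilde x_j|=1$ for all $j$. With probability at least $\{2\Phi(c)-1\}^q$, the point $b=0$ minimizes
\[
|\tilde y-\tilde Xb|^2+\sigma^2c^2\,|\{j:b_j\ne0\}|\qquad\text{over }b\in[-\sigma c,\sigma c]^q .
\]
Orthogonal designs give equality.
\end{itemize}
\end{corollary}
\begin{proof}See Section 5.\end{proof}

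For a correlation matrix, (i) keeps \Sidak's intervals for the coordinates. It also gives $\theta_i-\theta_j$ the half-width $c(2-\Sigma_{ij})$, where \Sidak's intervals imply only $2c$.

\begin{theorem}[The posterior mode]\label{th:mode}
Take a discrete slab and a prior satisfying \eqref{eq:odds}.
\begin{itemize}
\item[(i)] For every $n$, $T$, design, slab magnitudes $b_{jl}$ and covariance $\Psi$,
\[
\Pr(\text{the mode overfits})\le1-\prod_{j=1}^q\prod_{l=1}^{r_j}\{2\Phi(c_{jl})-1\}.
\]
Equality holds when all $r_j=1$, $\Psi=0$, \eqref{eq:odds} is an equality, and the design is orthogonal with $b_{j1}|\tilde x_j|=\sigma c_{j1}$.
\item[(ii)] Let $\Psi=0$ and $d=\sum_jr_j\le\nu$, and replace $\sigma^2$ in \eqref{eq:bfdisc} by $|\tilde y|^2/\nu$. List the $c_{jl}$ as $c_1,\dots,c_d$, and let $U$ be uniform on the unit sphere of $\R^\nu$. For every design and every spherically symmetric error law without an atom at zero,
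\[
\Pr(\text{the mode overfits})\le\Pr\{\sqrt\nu\,|U_i|>c_i\text{ for some }i\le d\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Section 5.\end{proof}

This determines how much protection the Poisson prior gives by itself, however the slab is scaled.

\begin{corollary}\label{co:poisson}
Let $\sigma$ be known and $\Psi=0$. Use the model prior \eqref{eq:poisson}, and give each included extraneous coefficient the values $\pm b_j$ with independent fair signs. Let $\alpha_q$ be the supremum of $\Pr(\text{the mode overfits})$ over $n$, $T$, the $b_j$, and all designs with $q$ extraneous columns. If $q\to\infty$ and $|\log\lambda|=o(\log q)$, then
\[
\alpha_q\sim1-\exp\Big\{-\frac{\lambda}{2\sqrt{\pi\log q}}\Big\}.
\]
In particular, $\alpha_q\to0$ if and only if $\lambda=o(\sqrt{\log q})$.
\end{corollary}
\begin{proof}See Section 5.\end{proof}

For comparison, summing Royall's bound over the signed models of a fixed size $k$ gives about $\lambda^k/(2\,k!\sqrt{\pi k\log q})$. The sum of these terms grows exponentially in $\lambda$. The corollary shows that the term $k=1$ alone is asymptotically an upper bound.

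We now turn to the Zellner--Siow posterior. Define
\begin{equation}\label{eq:mu}
\mu=2\lambda\sqrt{\frac{(1-R_T^2)\,s\log q}{\pi\nu}},\qquad k_0=(\log q)^{3/5}.
\end{equation}

\begin{theorem}[The posterior probability]\label{th:zs}
Suppose Assumption~\ref{as:growth} holds.
\begin{itemize}
\item[(i)] There are numbers $\varepsilon_n\to0$, depending only on $(n,s,q,\lambda)$, with the following property. Put $\bar\mu=(1+\varepsilon_n)\mu+\varepsilon_n$. For every design there is an event $\G$, independent of $R_T^2$, such that $\Pr(\G)\ge1-\varepsilon_n$ and
\begin{equation}\label{eq:layers}
\E[W_k\ind_\G\mid R_T^2]\le\frac{\bar\mu^k}{k!}\quad(1\le k\le k_0),\qquad
\sum_{k>k_0}\E[W_k\ind_\G\mid R_T^2]\le\varepsilon_n .
\end{equation}
Consequently, for every design and every $x\ge0$,
\begin{equation}\label{eq:post}
\begin{gathered}
\E\big[\Pr(M_T\mid y,\,A\supseteq T)\mid R_T^2\big]\ge(1-3\varepsilon_n)\,e^{-\bar\mu},\\
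\Pr(\log W>\bar\mu+x)\le e^{-x}+2\varepsilon_n .
\end{gathered}
\end{equation}
\item[(ii)] For orthogonal designs, which require $q\le\nu$, we have $\log W=\mu+o_P(1+\mu)$. If also $\mu$ tends in probability to a finite constant $\mu_0$, then $W_k\to\mu_0^k/k!$ for each $k$ and $W\to e^{\mu_0}$ in probability. The number of false discoveries under the restricted posterior is then asymptotically Poisson($\mu_0$).
\end{itemize}
\end{theorem}
\begin{proof}See Section 5.\end{proof}

\section{Stable law and dependence}
Suppose $s\to\infty$ and fix $k$. The Bayes factor of a model with $k$ extraneous columns is approximately
\[
\{(1-R_T^2)s/\nu\}^{k/2}\,e^{\eta/2},\qquad\eta\sim\chi^2_k .
\]
The stable limit in \cite{YW} centers the average of $N$ independent copies of $e^{\eta/2}$ at about $(\log N)^{k/2}/\Gamma(k/2+1)$. With $N=\binom qk$, treating the Bayes factors as independent therefore predicts
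\begin{equation}\label{eq:iid}
W_k\approx\kappa_k\,\frac{\mu^k}{k!},\qquad \kappa_k=\frac{(\pi k/4)^{k/2}}{\Gamma(k/2+1)} .
\end{equation}

The constant $\kappa_k$ is the volume of the ball of radius $\sqrt k$ divided by that of its inscribed cube $[-1,1]^k$. Thus $\kappa_1=1$, $\kappa_2=\pi/2$, and $\kappa_k>1$ for all $k\ge2$. Volumes arise because the Bayes factor cancels the density of the fitted noise. Truncating each model separately confines that noise to a ball. The proof of Theorem~\ref{th:zs} finds, for any design, $q$ linear statistics and one quadratic statistic that reduce the volume to that of the cube.

\begin{corollary}
Suppose Assumption~\ref{as:growth} holds.
\begin{itemize}
\item[(i)] If $(1-R_T^2)s\log q/\nu\to0$ in probability, then $\Pr(M_T\mid y,A\supseteq T)\to1$ in probability for every sequence of designs. For orthogonal designs the condition is also necessary.
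\item[(ii)] If $\mu\to\mu_0\in(0,\infty)$ in probability and $k\ge2$, then there is no sequence of designs for which $W_k\to\kappa_k\mu_0^k/k!$ in probability.
\end{itemize}
\end{corollary}
\begin{proof}
If $\mu\to0$, then \eqref{eq:layers} gives $\E[(W-1)\ind_\G\mid R_T^2]\to0$ in probability, so $W\to1$. Necessity follows from Theorem~\ref{th:zs}(ii).

For (ii), fix $a\in(1,\kappa_k)$. By \eqref{eq:layers} and the conditional Markov inequality,
\[
\limsup\Pr(W_k>a\mu_0^k/k!)\le1/a<1 .\qedhere
\]
\end{proof}

\begin{remark}
Take $s\sim n/\log n$ and $p\sim fn$ with $0<f<1$, as in \cite{YW}. Suppose that the centered mean vector has squared length $(C_1+o(1))n\sigma^2$. Then $1-R_T^2\to1/(1+C_1)$ in probability, and
\[
\mu_0=\frac{2\lambda}{\sqrt{\pi(1+C_1)}} .
\]
The smallest possible limit of the expected restricted posterior probability of $M_T$ is $e^{-\mu_0}$. Since $\Pr(M_T\mid y)\le1/W$, the full posterior is inconsistent when the columns of $X$ are orthogonal. Assumption 1(iii) of \cite{YW} excludes these designs: it requires an expected maximum, which for them is of order $\sqrt{\log n}$, to be $O(\sqrt{\log\log n})$.
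\end{remark}

\section{Conclusion}
In both settings studied here, correlation among the extraneous predictors does not worsen the worst case for overfitting. For the posterior mode with known variance and independent two-point slabs, this holds exactly in finite samples. For the Zellner--Siow and Poisson posterior it holds asymptotically under Assumption~\ref{as:growth}, with the exponent \eqref{eq:mu}.

Some questions are not settled here. We do not know whether the cap on the coefficients in Corollary~\ref{co:free}(ii) can be removed, and we prove no exact inequality for the Zellner--Siow mode. Theorem~\ref{th:zs} identifies the worst-case size of the sums of Bayes factors, but not their fluctuations for a given design. Finally, excluding models that omit true predictors requires conditions on the signal, which we have not considered.

\section{Appendix}
\subsection{Lemmas}
We use two forms of Anderson's theorem \cite{Anderson}. Let $C$ be convex and symmetric about the origin.
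\begin{itemize}
\item If $F\ge0$ is even and integrable with convex superlevel sets, then $\int_CF(x+\theta o)\,dx$ is nonincreasing in $\theta\ge0$ for every vector $o$.
\item If $\Sigma_0\preceq\Sigma$, then $N(0,\Sigma_0)$ gives $C$ at least as much mass as $N(0,\Sigma)$ does.
\end{itemize}

\begin{lemma}\label{le:centroid}
Let $C$ be a compact convex set, symmetric about the origin of a Euclidean space. Let $o$ be a vector and $f:[0,\infty)\to[0,\infty)$ a continuous function. Then
\[
J:=\int_{C+o}x'o\;f(|x|^2)\,dx\ge0 .
\]
If $f(t)$ is a positive multiple of $e^{-t/2}$, $C$ has positive volume and $o\ne0$, then $J>0$.
\end{lemma}
\begin{proof}
Choose $R>\max_{x\in C+o}|x|^2$ and put $F(t)=\int_{\min(t,R)}^Rf$. The function $F$ is nonincreasing, so by Anderson's theorem $\int_CF(|x+\theta o|^2)\,dx$ is nonincreasing in $\theta\ge0$. Its derivative at $\theta=1$ is $-2J$.

For the last claim take $f(t)=e^{-t/2}$ and $h(\theta)=\int_Ce^{-|x+\theta o|^2/2}dx$, so that $h'(1)=-J$. The function $h$ is positive, even and real analytic, and it tends to zero at infinity. It is log-concave, being a marginal of a log-concave function \cite{Prekopa}. If $h'(1)=0$, then $h$ is constant on $[-1,1]$ and hence on $\R$, which is impossible.
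\end{proof}

\begin{lemma}\label{le:move}
Let $g_1(z,t),\dots,g_N(z,t)$ be affine in $z\in\R^d$, with coefficients continuously differentiable in $t$. Suppose that at $t=t_0$ their zero sets are distinct hyperplanes. Suppose also that the sets $K_t=\{z:g_i(z,t)\le0\text{ for all }i\}$ lie in a fixed ball for $t$ near $t_0$. Then for continuous $\varphi$,
\[
\frac{d}{dt}\int_{K_t}\varphi\,\Big|_{t=t_0}=-\sum_{i=1}^N\int_{K_{t_0}\cap\{g_i=0\}}\frac{\partial_tg_i}{|\nabla_zg_i|}\,\varphi ,
\]
where the integrals on the right use $(d-1)$-dimensional measure.
\end{lemma}
\begin{proof}
We may assume that $\varphi$ has compact support. With $\chi_i^t=\ind\{g_i(\cdot,t)\le0\}$,
\[
\ind_{K_t}-\ind_{K_{t_0}}=\sum_i(\chi_i^t-\chi_i^{t_0})\prod_{l<i}\chi_l^t\prod_{l>i}\chi_l^{t_0}.
\]
In the $i$th term write $z=x+\eta\mathbf n$, where $x$ lies on the $i$th hyperplane at time $t_0$ and $\mathbf n=\nabla_zg_i/|\nabla_zg_i|$. For $t$ near $t_0$ we have $\chi_i^t=\ind\{\eta\le\eta_t(x)\}$, where, uniformly on bounded sets,
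\[
\eta_t(x)=-(t-t_0)\,\partial_tg_i(x,t_0)/|\nabla_zg_i|+o(t-t_0).
\]
Almost every $x$ lies on no other hyperplane, and for such $x$ the remaining factors are constant near $(x,t_0)$. Integrate in $\eta$, divide by $t-t_0$, and apply dominated convergence.
\end{proof}

\begin{lemma}\label{le:ridge}
Let $r=\min(q,\nu)$ and $0<m<r$. Suppose that every $r$ of the vectors $x_1,\dots,x_q\in\R^\nu$ are linearly independent. After multiplying the $x_j$ by positive constants, there is a matrix $0\prec D\preceq I$ such that the $e_j=D^{1/2}x_j$ are unit vectors and
\[
\tr(I-D)=m,\qquad \sum_{j=1}^qe_je_j'\preceq\frac qm\,I .
\]
\end{lemma}
\begin{proof}
For $\zeta\in\R^q$ put
\[
\psi(\zeta)=\log\det\Big(I+\sum_j\exp(\zeta_j)\,x_jx_j'\Big)-\frac mq\sum_j\zeta_j .
\]
By the Cauchy--Binet formula, the determinant is a sum of positive multiples of $\exp(\sum_{j\in J}\zeta_j)$ over all $J$ with $|J|\le r$. The indicator vectors of these sets have convex hull $\{\eta\in[0,1]^q:\sum_j\eta_j\le r\}$. This hull contains $(m/q,\dots,m/q)$ in its interior. Hence $\psi(\zeta)\to\infty$ as $|\zeta|\to\infty$, and $\psi$ has a minimizer.

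At the minimizer put $D=(I+\sum_j\exp(\zeta_j)x_jx_j')^{-1}$. Stationarity gives $\exp(\zeta_j)\,x_j'Dx_j=m/q$. Rescale so that $x_j'Dx_j=1$. Then $D^{-1}=I+(m/q)\sum_jx_jx_j'$, and therefore $I-D=(m/q)\sum_je_je_j'$. Both claims follow.
\end{proof}

\begin{lemma}\label{le:volume}
Let $0\prec G\preceq I$ be a $k\times k$ matrix, $0<\delta\le1/2$ and $0\le h<k$. Let $x_1,\dots,x_{k-h}\in\R^k$ satisfy $x_j'Gx_j=1$ and $\det(x_i'Gx_j)_{i,j}\ge(1-\delta^2)^k$. Let $\mathcal K\subset\R^k$ be measurable. Suppose that for all $u_1,u_2\in\mathcal K$ the vector $a=(u_1-u_2)/2$ satisfies
\[
\max_j|x_j'Ga|\le1,\qquad a'(I-G)a\le\delta^2,\qquad|a|^2\le4k .
\]
Then $\vol(\mathcal K)\le(2e^{3\delta})^k(2\sqrt k)^h$.
\end{lemma}
\begin{proof}
Form a $k\times k$ matrix $E$ whose columns are the unit vectors $G^{1/2}x_j$, followed by an orthonormal basis of their orthogonal complement. Consider the $k\times2k$ matrix
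\[
Q=\big(G^{1/2}E,\ (I-G)^{1/2}\big).
\]
Each column of $Q$ is a linear functional whose range on $\mathcal K$ lies in an interval. The half-length of that interval is at most $1$ for the first $k-h$ columns, $2\sqrt k$ for the next $h$, and $\delta$ for the last $k$.

So if $Q_J$ consists of $k$ columns, of which $i$ come from the last block, then
\[
\vol(\mathcal K)\,|\det Q_J|\le2^k(2\sqrt k)^h\delta^i .
\]
Square and sum over $J$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\vol(\mathcal K)^2\det(QQ')\le4^k(4k)^h\sum_{i=0}^k\binom ki^2\delta^{2i}\le4^k(4k)^he^{2\delta k}.
\end{equation}

Let $\ell_1,\dots,\ell_k$ be the eigenvalues of $EE'$, and let $N$ be the positive part of $I-EE'$. Then $QQ'\succeq I-G^{1/2}NG^{1/2}\succeq0$, so
\[
\det(QQ')\ge\det(I-N^{1/2}GN^{1/2})\ge\det(I-N)=\prod_i\min(\ell_i,1).
\]
We have $\sum_i\ell_i=k$ and $\sum_i\log\ell_i\ge k\log(1-\delta^2)\ge-2\delta^2k$. Hence
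\[
\tfrac12\sum_i(\log\ell_i)_+^2\le\sum_i(\ell_i-1-\log\ell_i)\le2\delta^2k .
\]
By Cauchy--Schwarz, $\sum_i(\log\ell_i)_+\le2\delta k$. It follows that $\prod_i\min(\ell_i,1)\ge e^{-4\delta k}$. Insert this in \eqref{eq:cb}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lattice}}
We deform $S$ into the identity along a path on which every facet of $K(S)$ moves inward on average. Assume until the last step that $Z$ has a continuous density $f(|z|^2)$.

\paragraph{The path.}
For $0\le t\le\infty$ put
\[
S_t=\{I+e^{-2t}(S^2-I)\}^{1/2}.
\]
Then $S_0=S$ and $S_\infty=I$. For $t>0$ the matrix $S_t$ is positive definite, and differentiating its eigenvalues gives
\begin{equation}\label{eq:flow}
\partial_tS_t=S_t^{-1}-S_t .
\end{equation}
Write
\[
g_v(z,t)=2z'S_tv-v'(S_t^2+I)v,\qquad K_t=K(S_t),\qquad P(t)=\Pr(Z\in K_t).
\]
Thus $K_t=\{z:g_v(z,t)\le0\text{ for all }v\in\Lambda\}$.

Fix $t_1>0$. The constraints given by a basis of $\Lambda$ and its negatives confine $K_t$ to one ball, of radius $R$ say, for all $t\in[t_1,\infty]$. Since $g_v(z,t)\le|z|^2-|v|^2$, the constraints with $|v|>R$ hold throughout this ball. So a single finite set of nonzero lattice vectors defines all these $K_t$.

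The hyperplanes $\{g_v=0\}$ are distinct. Indeed, two of them are parallel only if their vectors are $v$ and $\alpha v$, and the second then has equation $2z'S_tv=\alpha\,v'(S_t^2+I)v$.

It follows that $P(t)\to P(\infty)$ as $t\to\infty$. Moreover, Lemma~\ref{le:move} gives, for $0<t<\infty$,
\begin{equation}\label{eq:deriv}
P'(t)=-\sum_{v\ne0}\frac1{2|S_tv|}\int_{F_v}\partial_tg_v(z,t)\,f(|z|^2),\qquad F_v=K_t\cap\{g_v=0\}.
\end{equation}

\paragraph{Symmetry of the faces.}
Fix $0<t<\infty$ and $v\ne0$ with $F_v$ nonempty, and suppress $t$ in $g$. Put
\[
a=S_tv,\qquad b=S_t^{-1}v,\qquad\text{so that }a'b=|v|^2 .
\]
For every $w\in\Lambda$ we have $(a+b)'S_tw=v'(S_t^2+I)w$. Expanding both sides then verifies the identity
\[
g_w(a+b-z)=g_{v-w}(z)-g_v(z).
\]
If $z\in F_v$, the right side is nonpositive because $v-w\in\Lambda$, and it vanishes for $w=v$. Hence $a+b-z\in F_v$. So $F_v$ is symmetric about $(a+b)/2$.

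\paragraph{The sign of each term.}
The point of the hyperplane $\{g_v=0\}$ nearest the origin is
\[
z_0=\frac{|a|^2+|v|^2}{2|a|^2}\,a .
\]
The center of $F_v$ is $z_0+o$, where
\[
o=\frac12\Big(b-\frac{|v|^2}{|a|^2}\,a\Big)\in a^\perp .
\]
Therefore $F_v=z_0+o+C$, with $C\subset a^\perp$ compact, convex and symmetric about the origin.

By \eqref{eq:flow}, $\partial_tg_v(z)=2(z-a)'(b-a)$. For $z=z_0+x$ with $x\in a^\perp$, this becomes
\begin{equation}\label{eq:key}
\partial_tg_v(z_0+x)=\frac{(|v|^2-|a|^2)^2}{|a|^2}+4\,x'o .
\end{equation}
The first term is nonnegative. By Lemma~\ref{le:centroid}, applied in $a^\perp$, the second term has a nonnegative integral over $C+o$ against $f(|z_0|^2+|x|^2)$. When $d=1$ the second term is absent.

Thus $P'(t)\le0$ by \eqref{eq:deriv}, and $P(t)\ge P(\infty)$ for all $t>0$. A point that lies in $K_t$ along a sequence $t\downarrow0$ also lies in $K_0$. Fatou's lemma therefore gives
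\[
P(0)\ge\lim_{t\downarrow0}P(t)\ge P(\infty),
\]
which is the required inequality.

\paragraph{Equality.}
Let $Z$ be standard normal and suppose $P(0)=P(\infty)$. Then $P'(1)=0$, so at $t=1$ both terms of \eqref{eq:key} integrate to zero on each face $F_v$ of dimension $d-1$. The first term gives $|a|=|v|$, and Lemma~\ref{le:centroid} gives $o=0$. Hence $a=b$, that is, $S_1^2v=v$.

The polytope $K_1$ is bounded and has the origin in its interior, so its facet normals $S_1v$ span $\R^d$. Thus $S_1=I$, and so $S=I$.

\paragraph{General spherical laws.}
For $d=1$, a point $z\in K(I)$ has $|z|\le|v|$ for every nonzero $v\in\Lambda$, so $K(I)\subseteq K(S)$.

For $d\ge2$, add independent $N(0,\theta I)$ noise to $Z$, apply the case already proved, and let $\theta\downarrow0$. The set $K(S)$ is closed. The boundary of $K(I)$ lies in finitely many hyperplanes that miss the origin, so it has probability zero under every spherical law. The portmanteau theorem preserves the inequality.

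Finally, for $\Lambda=c_1\Z\times\dots\times c_d\Z$ we have $K(I)=\prod_j[-c_j,c_j]$. Taking $S=\Sigma^{1/2}$ and $Y=SZ$ gives \eqref{eq:sidak}.\qed

\subsection{Proofs of Theorem~\ref{th:mode} and Corollaries~\ref{co:free} and~\ref{co:poisson}}
\begin{proof}[Proof of Corollary~\ref{co:free}]
For (i), apply \eqref{eq:sidak} to $Y-\theta$ and take $v=\pm ca$.

For (ii), rescale so that $\sigma=1$, and put $Y=\tilde X'\tilde y$ and $\Sigma=\tilde X'\tilde X$. Since $b_j^2+c^2\ind\{b_j\ne0\}\ge2c|b_j|$, the criterion at $0$ minus the criterion at $b$ is at most
\[
\Delta(b)=2b'Y-b'(\Sigma-I)b-2c\sum_j|b_j| .
\]
The matrix $\Sigma-I$ has zero diagonal, so $\Delta$ is affine in each coordinate on $[-c,0]$ and on $[0,c]$. Its maximum over $[-c,c]^q$ is therefore attained in $\{0,\pm c\}^q$. At those points $\Delta(b)=2b'Y-b'(\Sigma+I)b$, and \eqref{eq:sidak} applies. When $\Sigma=I$, zero is a minimizer exactly when $|Y_j|\le c$ for all $j$.
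\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mode}]
Let $d=\sum_jr_j$ and $\Lambda=\prod_{j,l}c_{jl}\Z$. Let $M$ be the $\nu\times d$ matrix with columns $(b_{jl}/c_{jl})\,\Omega^{-1/2}\tilde x_j$, and put $\Sigma=M'M$.

Associate with $\gamma$ the vector $v\in\Lambda$ that has $v_{jl}=\pm c_{jl}$ when $\gamma_j=\pm b_{jl}$, and $v_{jl}=0$ otherwise. Then $Mv=\Omega^{-1/2}\tilde X\gamma$, and \eqref{eq:odds} reads $\pi(\gamma)/\pi(0)\le e^{-|v|^2/2}$. By \eqref{eq:bfdisc},
\begin{equation}\label{eq:logodds}
2\log\frac{\pi(\gamma\mid y)}{\pi(0\mid y)}\le2v'Y_0-v'(\Sigma+I)v,\qquad Y_0=M'\Omega^{-1/2}\tilde y .
\end{equation}
So the mode does not overfit when $Y_0$ lies in the symmetric convex set of \eqref{eq:sidak}.

For (i), $Y_0$ is centered Gaussian with covariance $\sigma^2M'\Omega^{-1}M\preceq\Sigma$. Anderson's theorem and \eqref{eq:sidak} give the bound. In the stated equality case, $\Sigma=I$, $Y_0$ is standard normal, and \eqref{eq:logodds} is an equality. The mode then overfits exactly when $|Y_{0j}|>c_{j1}$ for some $j$.

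For (ii), condition on $|\tilde y|$, which is almost surely positive. Then $M$ is fixed and $Y_0=\sqrt\nu\,M'U$ with $U$ uniform on the sphere. As $d\le\nu$, we can write $M=O\Sigma^{1/2}$ with $O'O=I_d$. Thus $Y_0=\Sigma^{1/2}Z$, where $Z=\sqrt\nu\,O'U$ is spherically symmetric and distributed as $\sqrt\nu\,(U_1,\dots,U_d)$. Apply Theorem~\ref{th:lattice}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:poisson}]
Let $N=\lceil\sqrt q\rceil$. A signed model with $k\le N$ extraneous columns has prior odds at most $w^k$, where $w=\lambda/\{2(q-N)\}$. Apply Theorem~\ref{th:mode}(i) to the prior restricted to these models.

Each Bayes factor \eqref{eq:bfdisc} has mean one when $\Psi=0$. So the posterior odds of the larger models have total expectation at most $\sum_{k>N}\lambda^k/k!=o(1/q)$. Markov's inequality now gives
\[
\alpha_q\le1-\{2\Phi(c)-1\}^q+o(1/q),\qquad c^2=2\log\{2(q-N)/\lambda\}.
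\]
For a lower bound put $\bar c^{\,2}=2\log(2q/\lambda)$ and take an orthogonal design with $b_j|\tilde x_j|=\sigma\bar c$. The models with one extraneous column give $\alpha_q\ge1-\{2\Phi(\bar c)-1\}^q$.

By Mills' ratio, both $2q\Phi(-c)$ and $2q\Phi(-\bar c)$ are asymptotic to $\lambda/(2\sqrt{\pi\log q})=q^{o(1)}$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:zs}}
Put $L=\log q$, $\rho=(1-R_T^2)^{1/2}$ and $U=\tilde y/|\tilde y|$. The vector $U$ is uniform on the unit sphere of $\R^\nu$. It is independent of $(H_Ty,|\tilde y|)$, and hence of $\rho$. We condition on $\rho$. All estimates in the proof of (i) are uniform in $\rho\in[0,1]$ and in the design, and $n$ is taken large. The letter $C$ denotes constants that may change from line to line.

For an admitted set $B$ of $k$ extraneous columns, let $V_B$ be the span of the $\tilde x_j$ with $j\in B$. Let $U_B$ be the squared length of the projection of $U$ onto $V_B$. Since $1-R^2_{T\cup B}=\rho^2(1-U_B)$, the posterior odds of $M_{T\cup B}$ against $M_T$ are
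\begin{equation}\label{eq:OB}
O_B=\frac{(\lambda\rho)^k(q-k)!}{q!}\,
\frac{\Gamma(\frac{s+k}2)\Gamma(\frac{\nu-k}2)}{\Gamma(\frac s2)\Gamma(\frac\nu2)}\,(1-U_B)^{-(\nu-k-1)/2}.
\end{equation}
Log-convexity of $\Gamma$ gives
\begin{equation}\label{eq:gamma}
\sqrt{x-1/2}\le\Gamma(x+\tfrac12)/\Gamma(x)\le\sqrt x\qquad(x\ge\tfrac12).
\end{equation}

\subsubsection{Arbitrary designs}
\paragraph{General position.}
We may assume that every $\min(q,\nu)$ of the $\tilde x_j$ are linearly independent. To see this, fix $n$ and approximate the $\tilde x_j$ by vectors with this property. For each originally admitted $B$, the perturbed value of \eqref{eq:OB} converges almost surely to the original value, and their ratio depends only on $U$.

Choose the perturbation so that, with probability at least $1-1/L$, every original value is at most $1+1/L$ times the perturbed one. Intersecting this event with the event $\G$ of the perturbed design transfers \eqref{eq:layers}, with a slightly larger $\varepsilon_n$.

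\paragraph{The event $\G$.}
Put
\[
m=L^{0.96},\qquad\delta=L^{-0.01},\qquad\tau^2=\frac{2L}{\nu-\nu^{2/3}} .
\]
Since $k_0=L^{0.6}$ and $L^2=O(\nu)$,
\begin{equation}\label{eq:small}
\frac m{\delta^2L}\to0,\qquad\frac{k_0^{3/2}}{m\delta^2}\to0,\qquad k_0\tau^2\to0 .
\end{equation}
Apply Lemma~\ref{le:ridge} to the $\tilde x_j$. The rescaling does not change any $O_B$. Let $\G$ be the event that
\[
\max_j|\tilde x_j'DU|\le\tau,\qquad U'(I-D)U\le\delta^2\tau^2,\qquad U_B\le4|B|\tau^2\ \text{ for all }B .
\]
It depends only on $U$.

Write $U=g/|g|$ with $g$ standard normal. By Chebyshev's inequality, $|g|^2\ge\nu-\nu^{2/3}$ with probability tending to one. On that event, the three conditions fail with probabilities at most
\[
2q\,\Phi(-\sqrt{2L}),\qquad\frac m{2\delta^2L},\qquad\sum_{k\ge1}q^k\,2^{k/2}q^{-2k},
\]
respectively. The first bound uses $|D\tilde x_j|\le1$. The second is Markov's inequality with $\tr(I-D)=m$. The third uses $\E\exp(\chi^2_k/4)=2^{k/2}$. Hence $\Pr(\G)\to1$.

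\paragraph{Expectations as volumes.}
Fix $B$ of size $k$ and write
\[
U=\frac{u+\omega}{\sqrt{1+|u|^2}},\qquad u\in V_B,\quad\omega\in V_B^\perp,\quad|\omega|=1 .
\]
Then $1-U_B=(1+|u|^2)^{-1}$. The vectors $u$ and $\omega$ are independent, and $u$ has density
\[
\frac{\Gamma(\frac\nu2)}{\pi^{k/2}\,\Gamma(\frac{\nu-k}2)}\,(1+|u|^2)^{-\nu/2}.
\]
Let $\mathcal K_{B,\omega}$ be the set of $u$ for which $\G$ holds. From \eqref{eq:OB} and \eqref{eq:gamma},
\begin{equation}\label{eq:flat}
\E[O_B\ind_\G\mid\rho]\le\frac{(\lambda\rho)^k(q-k)!}{q!}\Big(\frac{s+k}{2\pi}\Big)^{k/2}I_B,
\qquad I_B=\sup_\omega\int_{\mathcal K_{B,\omega}}\frac{du}{(1+|u|^2)^{(k+1)/2}} .
\end{equation}

\paragraph{The case $k>k_0$.}
The integral over all of $V_B$ equals $\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)\le(C/\sqrt k)^k$. If $8k\tau^2\le1$, then $\mathcal K_{B,\omega}$ lies in the ball $|u|^2\le8k\tau^2$, whose volume is at most $(C\tau)^k$. Otherwise $1/\sqrt k\le\sqrt8\,\tau$. In both cases
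\[
I_B\le\{C\min(\tau,k^{-1/2})\}^k .
\]
Now $(s+k)\min(\tau^2,1/k)\le s\tau^2+1=O(L)$. Summing \eqref{eq:flat} over the $\binom qk$ sets of each size gives
\[
\sum_{k>k_0}\E[W_k\ind_\G\mid\rho]\le\sum_{k>k_0}\frac{(C\sqrt L)^k}{k!}\le\sum_{k>k_0}(CL^{-0.1})^k\to0 .
\]

\paragraph{The case $k\le k_0$.}
Order $B$ as $(j_1,\dots,j_k)$, and recall the unit vectors $e_j=D^{1/2}\tilde x_j$. Call position $l$ \emph{crowded} if the projection of $e_{j_l}$ onto the span of $e_{j_1},\dots,e_{j_{l-1}}$ has length greater than $\delta$. Let $h$ be the number of crowded positions. The first position is never crowded, so $h<k$. By Gram--Schmidt, the uncrowded $e_j$ have Gram determinant at least $(1-\delta^2)^k$.

Put $\bar\tau=\tau(1-4k_0\tau^2)^{-1/2}$. Every $u\in\mathcal K_{B,\omega}$ satisfies $1+|u|^2\le(\bar\tau/\tau)^2$. Hence it satisfies
\[
\max_j|\tilde x_j'D(u+\omega)|\le\bar\tau,\qquad|(I-D)^{1/2}(u+\omega)|\le\delta\bar\tau,\qquad|u|\le2\sqrt k\,\bar\tau .
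\]
The vector $\omega$ cancels in the difference of two such points. So Lemma~\ref{le:volume} applies to $\mathcal K_{B,\omega}/\bar\tau$, with $G$ the compression of $D$ to $V_B$ and with the uncrowded $\tilde x_j$. It yields
\begin{equation}\label{eq:IB}
I_B\le(2\bar\tau e^{3\delta})^k\,(2\sqrt{k_0})^h .
\end{equation}

If $H$ is a projection of rank at most $k_0$, then $\sum_j|He_j|^2\le k_0q/m$ by Lemma~\ref{le:ridge}. Thus, whatever $j_1,\dots,j_{l-1}$ are, at most $k_0q/(m\delta^2)$ choices of $j_l$ are crowded. Sum over tuples of distinct indices, starting with the last position. Since $k_0\le q/2$,
\[
\sum_{(j_1,\dots,j_k)}(2\sqrt{k_0})^h\le\prod_{l=1}^k\Big(q-l+1+\frac{2k_0^{3/2}q}{m\delta^2}\Big)
\le\frac{q!}{(q-k)!}\Big(1+\frac{4k_0^{3/2}}{m\delta^2}\Big)^k .
\]
Each set $B$ has $k!$ orderings. Combining the last display with \eqref{eq:flat} and \eqref{eq:IB} gives
\[
\E[W_k\ind_\G\mid\rho]\le\frac1{k!}\bigg\{2\lambda\rho\,\bar\tau\,\frac{\sqrt s+\sqrt{k_0}}{\sqrt{2\pi}}\;e^{3\delta}\Big(1+\frac{4k_0^{3/2}}{m\delta^2}\Big)\bigg\}^k .
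\]
By \eqref{eq:small}, the quantity in braces is $(1+o(1))\mu+o(1)$. This proves \eqref{eq:layers}.

Summing over $k$ gives $\E[W\ind_\G\mid\rho]\le(1+\varepsilon_n)e^{\bar\mu}$. By Cauchy--Schwarz,
\[
\E[1/W\mid\rho]\ge\frac{\Pr(\G)^2}{\E[W\ind_\G\mid\rho]}\ge(1-3\varepsilon_n)e^{-\bar\mu}.
\]
This is the first bound in \eqref{eq:post}. The second follows from Markov's inequality.

\subsubsection{Orthogonal designs}
Since $\rho$ is independent of $U$, it suffices to prove (ii) for every deterministic sequence $\rho\in[0,1]$. Here $L\le\log\nu$.

Write $U=g/|g|$ as before and put $g_j=g'\tilde x_j/|\tilde x_j|$. The $g_j$ are independent standard normal variables, and $U_B=\sum_{j\in B}g_j^2/|g|^2$. Fix $\kappa\in(0,1)$ and define
\[
\xi_j=e^{g_j^2/2}\,\ind\{|g_j|\le\kappa\sqrt{2L}\},\qquad t_j=\frac{\kappa\lambda\rho}q\sqrt{\frac{s-1}\nu}\;\xi_j .
\]
We have $(1-x)^{-1}\ge e^x$ for $0\le x<1$, and
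\[
\frac{\nu-k_0-1}{|g|^2}=1+O_P(\nu^{-1/2})=1+o_P(1/L).
\]
Together with \eqref{eq:OB}, \eqref{eq:gamma} and $(q-k)!/q!\ge q^{-k}$, these show that with probability tending to one,
\begin{equation}\label{eq:lower}
O_B\ge\prod_{j\in B}t_j\qquad\text{for all }1\le|B|\le k_0 .
\end{equation}

The $\xi_j$ have mean $2\kappa\sqrt{L/\pi}$ and are bounded by $q^{\kappa^2}$. Chebyshev's inequality gives
\[
t:=\sum_jt_j=(1+o_P(1))\,\kappa^2\mu+o_P(1),
\]
and the bound on $\xi_j$ gives $\max_jt_j\to0$. In particular $t=O_P(\sqrt L)$, so $\sum_{k>k_0}t^k/k!\to0$ in probability. On the event \eqref{eq:lower},
\[
W\ge\prod_j(1+t_j)-\sum_{k>k_0}\frac{t^k}{k!},\qquad
W_k\ge\frac1{k!}\Big\{t^k-\binom k2t^{k-1}\max_jt_j\Big\}\quad(k\le k_0).
\]
Since $\kappa<1$ is arbitrary, $\log W\ge\mu-o_P(1+\mu)$. If $\mu\to\mu_0<\infty$, then also $W_k\ge\mu_0^k/k!-o_P(1)$ for each $k$.

For the matching upper bounds, pass to a subsequence along which $\mu\to\mu_0\in[0,\infty]$. If $\mu_0=\infty$, then \eqref{eq:post} gives $\log W\le(1+o_P(1))\mu$.

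If $\mu_0<\infty$, the nonnegative variable $W\ind_\G$ is at least $e^{\mu_0}-o_P(1)$. By \eqref{eq:layers} its mean is at most $e^{\mu_0}+o(1)$. It therefore converges in probability to $e^{\mu_0}$, and so does $W$. The same argument applies to each $W_k$. Hence $W_k/W\to e^{-\mu_0}\mu_0^k/k!$, which is the Poisson limit.\qed

\end{document}
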